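# Convexity of two-stage integer mean-CVaR recourse functions: a characterization and lower error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expected recourse costs in a two-stage integer model can be convex in spite of integrality. We ask when this remains true once conditional value-at-risk (CVaR) receives a positive weight in the objective. We consider complete recourse models with an integer recourse matrix and a continuously distributed right-hand side, in which the costs are fixed, non-negative or rational, and attached to the integer variables only. We show that the mean-CVaR recourse function is convex in the tender variables if and only if the same scenarios form the tail for every decision and the resulting risk-neutral function is convex. For pure integer recourse with positive costs, all right-hand side variables must then exceed their quantiles simultaneously, so that one independent pair rules out convexity. For these models we also bound the error of every convex approximation from below. As a consequence, the known total variation error bound has the right order under scaling for each density with finite total variations that violates the tail condition.

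**Keywords** Stochastic programming · Conditional value-at-risk · Integer recourse · Convexity · Convex approximations

**Mathematics Subject Classification** 90C11 · 90C15 · 90C25

## 1 Introduction

In a two-stage recourse model, a decision is made before the data are known and is corrected at a cost afterwards. A risk-averse decision maker may evaluate this cost by a weighted sum of its mean and its conditional value-at-risk (CVaR). With continuous recourse actions the resulting objective is convex [1], whereas with integer recourse actions it usually is not. In the risk-neutral case, however, integrality does not exclude convexity. Klein Haneveld et al. [5] describe a large class of densities for which the expected simple integer recourse function is convex, and their description underlies the convex approximation approach to integer recourse.

Van Beesten and Romeijnders [11] carry this approach over to mean-CVaR models. They bound the approximation error by total variations of the density and, for one-dimensional simple integer recourse, in terms of the hazard rate. Upper bounds do not reveal whether the error is due to the approximation or to the model. We therefore ask: *for which distributions is the mean-CVaR recourse function itself convex?*

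Our main contribution is an answer for models in which only the right-hand side is random and only the integer variables carry costs. We assume complete recourse, an integer recourse matrix, non-negative or rational costs, and a density with finite mean. No smoothness or independence is needed. We show that convexity in the tender variables forces the tail event to be the same for every decision. The model is then a risk-neutral model under a reweighted density, and it is convex precisely if that model is. For pure integer recourse with positive costs, all components of the right-hand side must be in their upper tails at the same time. This is automatic in one dimension, which makes that case exceptional.

The non-convexity comes from jumps of the value-at-risk, which tend to produce concave kinks in CVaR. The difficulty is that a discontinuous density produces convex kinks, and these may cancel the concave ones, as they do in one dimension. We show that cancellation is possible only if no probability mass enters or leaves the tail as the decision moves along the surface where the jump occurs.

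We add two further results. First, if the density is positive and the recourse costs are not a function of a single linear form, then the objective can be convex on an open convex set only if the value-at-risk is constant there. Second, for pure integer recourse with positive costs we derive an explicit lower bound on the error of every convex approximation. Under scaling it matches the order of the upper bound in [11] for each density with finite total variations that violates the tail condition.

Section 2 introduces the model and discusses earlier work. Section 3 contains the characterization and its local version, and Sect. 4 contains the lower bounds and the special case of simple integer recourse. We conclude in Sect. 5. Several proofs are postponed to the Appendix.

## 2 Problem formulation and literature review

### 2.1 Problem formulation

Fix $\beta\in(0,1)$ and $\rho\in(0,1]$. We study the problem $\min_{x\in X}\{cx+\mathscr Q(Tx)\}$, where the mean-CVaR recourse function of the *tender variables* $z=Tx$ is

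$$\mathscr Q(z):=(1-\rho)\,\mathbb E[v(h-z)]+\rho\,\mathrm{CVaR}_\beta[v(h-z)],\qquad z\in\mathbb R^m, \tag{1}$$

and the second-stage value function is

$$v(s):=\min\{qy\mid Wy+W'y'=s,\ y\in\mathbb Z_+^{n_2},\ y'\in\mathbb R_+^{n_3}\}. \tag{2}$$

If $T$ has full row rank, then the objective is convex on $\mathbb R^{n_1}$ if and only if $\mathscr Q$ is convex on $\mathbb R^m$. Except in Proposition 2, both $q$ and $T$ are deterministic.

The continuous variables $y'$ have no costs. They may be slacks, or flows that are routed over capacity bought in integer amounts. For $W'=-I$ we obtain *pure integer recourse*,

$$v(s)=\min\{qy\mid Wy\ge s,\ y\in\mathbb Z_+^{n_2}\}, \tag{3}$$

which includes totally unimodular and simple integer recourse.

**Assumption 1** The following conditions hold throughout.

(a) The function $v$ is finite on $\mathbb R^m$ and not identically zero.

(b) The matrices $W$ and $W'$ are integer, and the vector $q$ is non-negative or rational.

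(c) The random vector $h$ has a Borel density $f$ and a finite mean.

We write $\mathbb P(A)$ for $\mathbb P\{h\in A\}$, $|\cdot|$ for the Euclidean norm, $e_i$ for the unit vectors, and $v_{LP}$ for the LP-relaxation of $v$.

### 2.2 Conditional value-at-risk

By the representation of CVaR in [7], we have $\mathscr Q(z)=\min_{\zeta\in\mathbb R}H_\zeta(z)$, where

$$H_\zeta(z):=(1-\rho)\,\mathbb E[v(h-z)]+\rho\zeta+\tfrac{\rho}{1-\beta}\,\mathbb E[(v(h-z)-\zeta)^+]. \tag{4}$$

The minimizers are the $\beta$-quantiles of $v(h-z)$. The smallest one is the value-at-risk $\mathrm{VaR}_\beta[v(h-z)]$. If $\zeta<\zeta'$ and $v$ takes no value in $(\zeta,\zeta')$, then

$$H_\zeta(z)-H_{\zeta'}(z)=\kappa\big(\mathbb P\{v(h-z)>\zeta\}-(1-\beta)\big),\qquad \kappa:=\frac{\rho(\zeta'-\zeta)}{1-\beta}. \tag{5}$$

Whenever the right-hand side of (5) vanishes, both $\zeta$ and $\zeta'$ are minimizers.

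### 2.3 Convexity and convex approximations of integer recourse models

Schultz and Tiedemann [10] establish continuity and stability of mixed-integer mean-CVaR models. Exact convexity is characterized in [5] for risk-neutral simple integer recourse, and this characterization is applied to distributionally robust models in [13]. We are not aware of a corresponding result for CVaR.

More is known about the best attainable approximation error

$$\mathscr E:=\inf\Big\{\sup_{z\in\mathbb R^m}|\mathscr Q(z)-\tilde{\mathscr Q}(z)|\ \Big|\ \tilde{\mathscr Q}:\mathbb R^m\to\mathbb R\text{ is convex}\Big\}.$$

Let $\theta_i:=\mathbb E\big[|\Delta|f_i(\cdot|h_{-i})\big]$ be the expected total variation of the conditional density of $h_i$ given the other components. We say that $f$ has *finite total variations* if these conditional densities are of bounded variation and all $\theta_i$ are finite. For such $f$, Theorem 1 and Proposition 3 of [11], which build on [8], give

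$$\mathscr E\le\frac{C_0}{1-\beta}\sum_{i=1}^m\theta_i, \tag{6}$$

where $C_0$ does not depend on $f$. Bounds of this type are extended to law invariant coherent risk measures in [14], and their dependence on $q$ in the risk-neutral case is studied in [12].

In the opposite direction, Romeijnders et al. [9] show that their risk-neutral error bound is optimal in the worst case over distributions. Kryeziu [6] shows that the residual of a convex approximation of an integer value function cannot always be centered along coordinate slices. Our lower bound concerns CVaR, holds for a given distribution, and applies to all convex functions, however they are constructed.

## 3 Convexity of mean-CVaR recourse functions

We first describe the distributions whose tail event does not depend on the decision. Next, we analyze $\mathscr Q$ where the value-at-risk jumps, and we use this analysis to prove that no other distribution can yield convexity.

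### 3.1 Separated distributions

The following lemma collects elementary properties of $v$; cf. [2]. A function $\Psi$ on $\mathbb Z^M$ has *bounded increments* if $\Psi_l(k):=\Psi(k+e_l)-\Psi(k)$ is bounded for every $l$.

**Lemma 1** *There exist an integer matrix $D$ with rows $d_1,\dots,d_M$, a vector $\iota\in\mathbb Z^m$, and a non-decreasing function $V:\mathbb Z^M\to\mathbb R$ with bounded increments, such that*

(i) *$v(s)=V(\lceil Ds\rceil)$ for all $s$, $d_l\iota\ge|d_l|>0$ for all $l$, and no row of $D$ is a non-negative combination of the other rows;*

(ii) *$v$ is lower semicontinuous and subadditive, $v(0)=0$, and every bounded interval contains finitely many values of $v$;*

(iii) *if $u\in\mathbb Z^m$ and $v_{LP}(u)\le0$, then $v(nu)\le 0$ for arbitrarily large $n\in\mathbb N$;*

(iv) *there is a row vector $\lambda$ with $\lambda\iota>0$ and $\lambda s\le v(s)$ for all $s$.*

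*Proof* See Appendix. □

By (i), no two rows of $D$ are parallel. We write $s\preceq s'$ if $Ds\le Ds'$. Then $v$ is non-decreasing with respect to $\preceq$, and

$$-|u|\iota\preceq u\preceq|u|\iota,\qquad u\in\mathbb R^m. \tag{7}$$

For pure integer recourse one may take $D=I$ and $\iota=(1,\dots,1)$.

**Definition 1** The random vector $h$ is *$\beta$-separated*, with *tail set* $A$, if $A$ is a Borel set with $\mathbb P(A)=1-\beta$ and

$$v(s'-s)\le0\qquad\text{for }\mathbb P\otimes\mathbb P\text{-almost all }(s,s')\in A\times A^c. \tag{8}$$

Thus, a solution for a scenario in $A$ can be turned into a solution for a scenario outside $A$ without additional cost. The next lemma shows that this means that the random variables $v(h-z)$, $z\in\mathbb R^m$, have a common tail event in the sense of Wang and Zitikis [15].

**Lemma 2** *Let $A$ be a Borel set with $\mathbb P(A)=1-\beta$. The following are equivalent.*

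(i) *Condition (8) holds.*

(ii) *For every $z$ there is a $\zeta$ such that, almost surely, $v(h-z)\ge\zeta$ if $h\in A$ and $v(h-z)\le\zeta$ if $h\notin A$.*

(iii) *For every $z$, the set $\{s\mid v(s-z)>0\}$ contains $A$ or is contained in $A$, up to a $\mathbb P$-null set.*

*In this case, $\mathrm{CVaR}_\beta[v(h-z)]=\mathbb E[v(h-z)\mid h\in A]$ for all $z$.*

*Proof* Under (i), subadditivity gives $v(s'-z)\le v(s-z)$ for almost all $(s,s')\in A\times A^c$, and (ii) follows. The number $\zeta$ in (ii) is a $\beta$-quantile, which yields the formula for CVaR. Distinguishing $\zeta>0$ from $\zeta\le0$ shows that (ii) implies (iii).

Under (iii), the pairs $(s,s')\in A\times A^c$ with $v(s-z)\le0<v(s'-z)$ form a null set for every $z$. Discard these sets for all rational $z$. For a remaining pair, choose rational vectors $z^n\to s$ with $s\preceq z^n$. Then $v(s-z^n)\le0$, and hence $v(s'-z^n)\le0$. Lower semicontinuity gives $v(s'-s)\le0$. □

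### 3.2 Jumps of the value-at-risk

We need first-order expansions in $z$ that are valid for an arbitrary density. The discontinuities of $v$ lie in the sets $Y_l:=\{s\mid d_ls\in\mathbb Z\}$. Let $\nu_l$ be the surface measure on $Y_l$ divided by $|d_l|$, and let $b_l:=d_l^\top/|d_l|^2$. In the coordinates $s+rb_l$, with $s\in Y_l$ and $r$ in a unit interval, Lebesgue measure equals $\nu_l(ds)\,dr$.

**Definition 2** A point $w\in\mathbb R^m$ is *$l$-regular* if $f(w+\cdot)\in L^1(\nu_l)$ and

$$\lim_{t\downarrow0}\frac1t\int_{-t}^t\int_{Y_l}|f(w+s+rb_l)-f(w+s)|\,\nu_l(ds)\,dr=0.$$

The map $r\mapsto f(\cdot+rb_l)\in L^1(\nu_l)$ is locally Bochner integrable, so almost every $r$ is a Lebesgue point of it [3, Ch. II]. Moreover, $\nu_l$ is invariant under translations orthogonal to $d_l$. Hence, there is a Borel null set $N_l\subset\mathbb R$ such that $w$ is $l$-regular whenever $d_lw\notin N_l$.

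**Lemma 3** *Let $\psi(s)=\Psi(\lceil Ds\rceil)$, where $\Psi$ is non-decreasing with bounded increments. Let $w,u\in\mathbb R^m$, and suppose that $w$ is $l$-regular for every $l$ with $d_lu\neq0$. For these $l$, define*

$$J_l(w):=\int_{Y_l}\Psi_l(\lceil Ds\rceil)f(w+s)\,\nu_l(ds)\ge0.$$

*Then, as $t\to0$ and with sums over these $l$,*

$$\mathbb E[\psi(h-w-tu)-\psi(h-w)]=-t\sum_l(d_lu)J_l(w)+o(t), \tag{9}$$

$$\mathbb E|\psi(h-w-tu)-\psi(h-w)|\le|t|\sum_l|d_lu|J_l(w)+o(t). \tag{10}$$

*Proof* See Appendix. □

Now fix a value $\zeta$ of $v$, and let $\zeta'$ be the next larger value, which exists by Lemma 1(ii) and (iv). Define

$$A_z:=\{s\mid v(s-z)>\zeta\},\qquad g(z):=\mathbb P(A_z).$$

The function $g$ is continuous, since translation is continuous in $L^1$, and it is non-increasing with respect to $\preceq$. By Lemma 1, $g(z+t\iota)$ tends to $1$ as $t\to-\infty$ and to $0$ as $t\to\infty$. We may therefore define

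$$\tau(z):=\min\{t\mid g(z+t\iota)\le1-\beta\},\qquad\Pi(z):=z+\tau(z)\iota.$$

Then $g(\Pi(z))=1-\beta$, and $\tau$ is 1-Lipschitz by (7). The range of $\Pi$ is the surface on which the value-at-risk drops to $\zeta$ or below. Our key step is that convexity keeps the tail event fixed along this surface.

**Proposition 1** *Let $U\subseteq\mathbb R^m$ be open and convex, and suppose that $\mathscr Q+\varphi$ is convex on $U$ for some continuously differentiable function $\varphi$. Then $z\mapsto A_{\Pi(z)}$ is locally constant on $\Pi^{-1}(U)$, up to $\mathbb P$-null sets.*

*Proof* We show that this map is locally Lipschitz, with distance measured by the probability of the symmetric difference, and that its derivative vanishes almost everywhere.

*Step 1: a Lipschitz estimate.* Let $g(w)=1-\beta$ and $w\preceq w'$. Since $H_{\zeta'}(w')\le H_{\zeta'}(w)=\mathscr Q(w)$, equation (5) gives

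$$\mathscr Q(w')\le H_\zeta(w')\le\mathscr Q(w)-\kappa\big(g(w)-g(w')\big).$$

For $w'=w+|u|\iota$ we have $A_{w'}\subseteq A_w\cap A_{w+u}$ by (7). The hypothesis implies that $\mathscr Q$ is locally Lipschitz on $U$. Hence, for every compact subset of $U$ there is a constant $\Lambda$ such that

$$\mathbb P(A_w\setminus A_{w+u})\le g(w)-g(w+|u|\iota)\le\Lambda|u| \tag{11}$$

for all $w$ in this subset with $g(w)=1-\beta$ and all sufficiently small $u$. The sets $A_{\Pi(z)}$ all have the same probability, so (11) shows that $z\mapsto A_{\Pi(z)}$ is locally Lipschitz on $\Pi^{-1}(U)$.

*Step 2: no mass crosses the boundary of the tail.* A real-valued Lipschitz function is differentiable almost everywhere, and by the coarea formula its gradient vanishes almost everywhere on the preimage of a null set [4]. We apply this to $\tau$ and to the functions $d_l\Pi$. Thus, for almost every $z\in\Pi^{-1}(U)$, the function $\tau$ is differentiable at $z$, and $\nabla(d_l\Pi)(z)=0$ for every $l$ for which $w:=\Pi(z)$ is not $l$-regular. Fix such a point $z$.

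For $u\in\mathbb R^m$, put $\tilde u:=u+(\nabla\tau(z)u)\iota$. Then $\Pi(z+tu)=w+t\tilde u+o(t)$, so (11) yields

$$\mathbb P(A_{\Pi(z+tu)}\setminus A_{w+t\tilde u})=o(t). \tag{12}$$

By the choice of $z$, we have $d_l\tilde u=0$ unless $w$ is $l$-regular. Let $J_l(w)$ be as in Lemma 3 for $\Psi=\mathbb 1\{V>\zeta\}$. We claim that $J_l(w)=0$ whenever $w$ is $l$-regular.

First, suppose that $w$ is $l$-regular for all $l$. By Lemma 3, the functions $H_\zeta$, $H_{\zeta'}$ and $g$ are differentiable at $w$ along $\iota$. Both $H_\zeta$ and $H_{\zeta'}$ majorize $\mathscr Q$ and agree with it at $w$. Hence, by (5) and (9), as $t\downarrow0$,

$$\begin{aligned}\mathscr Q(w+t\iota)+\mathscr Q(w-t\iota)-2\mathscr Q(w)&\le H_\zeta(w+t\iota)-H_\zeta(w)+H_{\zeta'}(w-t\iota)-H_{\zeta'}(w)\\&=-\kappa t\sum_l(d_l\iota)J_l(w)+o(t).\end{aligned}$$

Since $\mathscr Q+\varphi$ is convex, the left-hand side is bounded below by a term of order $o(t)$. Thus, all $J_l(w)$ vanish.

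Second, suppose that $w$ is not $k$-regular for some $k$. Then $\nabla\tau(z)=-d_k/(d_k\iota)$. No two rows of $D$ are parallel, so $k$ is the only such index. If $d_ku=0$, then $\tilde u=u$, and (12) gives $g(w+tu)\ge g(w)+o(t)$ for $t$ of either sign. By (9), it follows that $\sum_{l\ne k}J_l(w)d_lu=0$. Consequently,

$$\sum_{l\neq k}J_l(w)d_l=\alpha d_k\quad\text{for some }\alpha\in\mathbb R.$$

If some $J_l(w)$ were positive, then multiplication by $\iota$ would give $\alpha>0$, contradicting Lemma 1(i). This proves the claim.

*Step 3: conclusion.* By the claim and (10), we have $\mathbb P(A_{w+t\tilde u}\setminus A_w)=o(t)$. Together with (12), this gives $\mathbb P(A_{\Pi(z+tu)}\setminus A_{\Pi(z)})=o(t)$ for every $u$. Hence, for each fixed $z^0$, the locally Lipschitz function $z\mapsto\mathbb P(A_{\Pi(z)}\triangle A_{\Pi(z^0)})$ has zero gradient almost everywhere on the open set $\Pi^{-1}(U)$. It is therefore locally constant. □

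### 3.3 Characterization of convexity

We now apply Proposition 1 to the single value $\zeta=0$. By Lemma 2, this value determines the tail event at all other levels as well.

**Theorem 1** *Under Assumption 1, the function $\mathscr Q$ from (1) is convex on $\mathbb R^m$ if and only if*

(i) *$h$ is $\beta$-separated, with tail set $A$, say, and*

(ii) *the risk-neutral recourse function $z\mapsto\int v(s-z)f^A(s)\,ds$ is convex, where*

$$f^A:=\Big(1-\rho+\frac{\rho}{1-\beta}\mathbb 1_A\Big)f.$$

*If (i) holds, then $\mathscr Q$ equals the function in (ii). If (i) fails, then $\mathscr Q+\varphi$ is non-convex for every continuously differentiable $\varphi:\mathbb R^m\to\mathbb R$.*

*Proof* If (i) holds, then $\mathscr Q$ equals the function in (ii) by Lemma 2. It remains to show that convexity of $\mathscr Q+\varphi$ implies (i). Apply Proposition 1 with $U=\mathbb R^m$ and $\zeta=0$. Since $\mathbb R^m$ is connected, all sets $A_{\Pi(z)}$ agree up to null sets with one set $A$ of probability $1-\beta$. The points $z$ and $\Pi(z)$ are comparable with respect to $\preceq$, so one of $A_z$ and $A_{\Pi(z)}$ contains the other. This is condition (iii) of Lemma 2. □

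For $m=1$ the function $v$ is monotone, and condition (i) always holds. In higher dimensions it is very restrictive. We call $v$ *one-dimensional* if $v(s)$ depends on $s$ through a single linear form only.

**Corollary 1** (i) *Consider pure integer recourse (3) with $q>0$, and let $a_i$ be a $\beta$-quantile of $h_i$. Then $h$ is $\beta$-separated if and only if the events $\{h_i>a_i\}$, $i=1,\dots,m$, coincide almost surely. In particular, $\mathscr Q$ is non-convex if two components of $h$ are independent.*

(ii) *Consider the general model (2), and suppose that $v$ is not one-dimensional. If, up to null sets, $f$ is positive on a connected open set $O$ and zero elsewhere, then $h$ is not $\beta$-separated and $\mathscr Q$ is non-convex.*

*Proof* In (i), $v(s)\le0$ holds if and only if $s\le0$. Thus, (8) states that, for every $i$, almost all values of $h_i$ on $A$ are at least as large as almost all values on $A^c$. Since $h_i$ has no atoms, this means that $A=\{s\mid s_i>a_i\}$ up to a null set. Two independent events of probability $1-\beta$ cannot coincide.

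For (ii), suppose that (8) holds, and let $S$ and $S'$ be the supports of the restrictions of $\mathbb P$ to $A$ and $A^c$. By lower semicontinuity, $v(s'-s)\le0$ on all of $S\times S'$. The closed sets $S$ and $S'$ both meet $O$ and together cover it, so they have a common point $o\in O$. Let $u$ be small with $\lambda u<0$. Then $v(-u)>0$ by Lemma 1(iv), so $o+u\notin S$. Hence $o+u\in S'$ and $v(u)\le0$.

By subadditivity and lower semicontinuity, $v(u)\le0$ whenever $\lambda u\le0$. Subadditivity now gives $v(s+u)=v(s)$ whenever $\lambda u=0$, so $v$ is one-dimensional. □

Part (ii) covers all log-concave densities, among others.

*Remark 1* Non-convexity persists if the constraints may be violated at a sufficiently high penalty. Indeed, by Lemma 1(ii) and (iv), the functions $\inf_u\{v(s-u)+n\|u\|_1\}$ increase to $v(s)$ as $n\to\infty$ and are eventually bounded below by $\lambda s$. The corresponding mean-CVaR recourse functions therefore converge pointwise to $\mathscr Q$. If $\mathscr Q$ is non-convex, then so are these functions for all large $n$. △

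### 3.4 Local convexity

One may hope that $\mathscr Q$ is at least convex on a region of interest. For positive densities, such a region cannot contain a jump of the value-at-risk.

**Theorem 2** *Suppose that Assumption 1 holds, that $f>0$ almost everywhere, and that $v$ is not one-dimensional. If $\mathscr Q$ is convex on an open convex set $U\subseteq\mathbb R^m$, then $\mathrm{VaR}_\beta[v(h-z)]$ is constant on $U$.*

*Proof* See Appendix. □

For instance, let $v(s)=\sum_iq_i\lceil s_i\rceil^+$ with $q>0$ and $m\ge2$, and let $f>0$. A positive value-at-risk decreases strictly if every $z_i$ increases by one. Hence, if $\mathbb P\{h\le z\}<\beta$, then $\mathscr Q$ is non-convex on every open convex set containing $z$ and $z+(1,\dots,1)$.

For smooth densities the second case in the proof of Proposition 1 does not occur. The local result then extends to random $q$ and $T$, and full row rank of $T$ is not needed.

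**Proposition 2** *Let $(q,T)$ be random and independent of $h$. Suppose that $q$ has finite support, that Assumption 1 holds for each of its values, that $T$ has a finite mean, and that $DT\bar x>0$ almost surely for some $\bar x\in\mathbb R^{n_1}$. Let $f$ be positive and continuously differentiable with an integrable gradient. If*

$$x\mapsto(1-\rho)\,\mathbb E[v(h-Tx)]+\rho\,\mathrm{CVaR}_\beta[v(h-Tx)]$$

*is convex on an open convex set $U\subseteq\mathbb R^{n_1}$, then $\mathrm{VaR}_\beta[v(h-Tx)]$ is constant on $U$.*

*Proof* See Appendix. □

The next example shows that Theorems 1 and 2 fail if continuous variables may carry costs, and that CVaR cannot be replaced by an arbitrary coherent risk measure. It uses the idea behind Widrow's quantization theorem [16].

*Example 1* Let $h_1,h_2$ be independent with density proportional to $t^{-4}\sin^4(\pi t/4)$. This density is positive almost everywhere and has a finite mean, and its characteristic function vanishes outside $[-\pi,\pi]$. Let $\phi$ be the density of $h_1+Z$, with $Z$ independent and uniform on $[0,1]$, and let $\hat\phi$ be its characteristic function. Then

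$$\mathbb P\{\lceil h_1-z_1\rceil=n\}=\phi(n+z_1)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat\phi(\omega)e^{-i\omega(n+z_1)}\,d\omega .$$

Hence, the characteristic function of $\lceil h_1-z_1\rceil$ equals $\hat\phi(\omega)e^{-i\omega z_1}$ on $[-\pi,\pi]$.

First, consider the mixed-integer value function $v(s)=\lceil s_1\rceil+s_2$. Multiplying characteristic functions shows that $v(h-z)$ is distributed as $h_1+Z+h_2-z_1-z_2$. Thus, $\mathscr Q$ is affine, although both the value-at-risk and the tail event vary with $z_1$.

Second, consider the pure integer value function $v(s)=\lceil s_1\rceil+\lceil s_2\rceil$, for which $\mathscr Q$ is non-convex by Corollary 1(ii). Let $h'$ be an independent copy of $h$. The integer random variable $v(h-z)-v(h'-z)$ has characteristic function $|\hat\phi|^4$ on $[-\pi,\pi]$, so its distribution does not depend on $z$. Since $\mathbb E[v(h-z)]$ is affine in $z$, so is the coherent mean-Gini objective $\mathbb E[\max\{v(h-z),v(h'-z)\}]$. △

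## 4 Pure integer mean-CVaR recourse models

In this section $v$ is the pure integer value function (3), with $q>0$ and $m\ge2$. By Corollary 1, convexity fails if one component of $h$ can be in its tail while another is not. We now bound $\mathscr E$ from below in terms of the probability of this event.

### 4.1 Lower error bounds

Write $\delta:=\min_jq_j$ and $\gamma_i:=v(e_i)\ge\delta$. We use the first two components of $h$; any other pair can be used after relabeling. Let $F$ be the joint distribution function of $(h_1,h_2)$, and let $a_2$ be the smallest $\beta$-quantile of $h_2$.

The idea is to add up second differences of $\mathscr Q$ along the curve $F=\beta$. The concave kinks accumulate in this sum, whereas the remaining terms nearly telescope.

**Theorem 3** *Consider pure integer recourse with $q>0$ and $m\ge2$, under Assumption 1. Let $F(t_0,r_0)\ge\beta$ and $L>0$, and define*

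$$p:=\frac{\mathbb P\{t_0<h_1\le t_0+L,\ h_2\le a_2\}}{1-\beta},\qquad K:=\gamma_1+\frac{\gamma_2\,\theta_1\,(r_0-a_2+1)}{2(1-\beta)}.$$

*Then*

$$\mathscr E\ge\frac{(\rho\delta p)^2}{16K(L+1)}. \tag{13}$$

*If the first two rows of $W$ have entries in $\{-1,0,1\}$ and $W_{1j}W_{2j}\ge0$ for all $j$, then (13) holds with $K=\gamma_1$, for every density.*

*Proof* We may assume that $p>0$ and that $K$ and $\mathscr E$ are finite. Let $\eta>\mathscr E$. Then, for all $z,z'$ and $\alpha\in[0,1]$,

$$\mathscr Q(\alpha z+(1-\alpha)z')\le\alpha\mathscr Q(z)+(1-\alpha)\mathscr Q(z')+2\eta. \tag{14}$$

Let $\bar v$ be the value function obtained by keeping only the first two constraints. As $z_3=\dots=z_m\to\infty$, the random variable $v(h-z)$ decreases to $\bar v(h_1-z_1,h_2-z_2)$. Since CVaR is continuous on $L^1$, inequality (14) carries over to this two-dimensional model. From now on, $\mathscr Q$ and $H_\zeta$ refer to that model. By subadditivity, $\bar v(s+e_i)\le\bar v(s)+\gamma_i$.

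The function $\bar v$ vanishes for $s\le0$ and is at least $\delta$ elsewhere. Hence $H_0=\mu\,\mathbb E[\bar v(h_1-\cdot\,,h_2-\cdot)]$, where $\mu:=1-\rho+\rho/(1-\beta)\le1/(1-\beta)$. By (5),

$$\mathscr Q=H_0\ \text{ on }\{F\ge\beta\},\qquad\mathscr Q\le H_\delta=H_0-\tfrac{\rho\delta}{1-\beta}(\beta-F)\ \text{ on }\mathbb R^2. \tag{15}$$

Let $N\in\mathbb N$, $\epsilon:=L/N$, and $t_k:=t_0+k\epsilon$. For $k=1,\dots,N$, let $r_k$ be the smallest $r$ with $F(t_k,r)=\beta$. Then $r_0\ge r_1\ge\dots\ge r_N\ge a_2$. Put $I_k(r):=H_0(t_k,r)-H_0(t_{k+1},r)\ge0$. We apply (14) with $\alpha=1/2$ to the points $(t_{k\pm1},r_k)$ and use (15) to obtain

$$\tfrac{\rho\delta}{1-\beta}\,\mathbb P\{t_{k-1}<h_1\le t_k,\ h_2\le r_k\}\le I_{k-1}(r_k)-I_k(r_k)+4\eta.$$

Summing over $k=1,\dots,N$ and dropping the term $-I_N(r_N)$ yields

$$\rho\delta p\le4N\eta+I_0(r_0)+\sum_{k=0}^{N-1}\big(I_k(r_{k+1})-I_k(r_k)\big). \tag{16}$$

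We first bound $I_0(r_0)$, which equals $\mathscr Q(t_0,r_0)-\mathscr Q(t_1,r_0)$ by (15). For $n\in\mathbb N$, write $t_0$ as a convex combination of $t_0-n$ and $t_1$. Using (14) and $\mathscr Q(t_0-n,r_0)\le\mathscr Q(t_0,r_0)+n\gamma_1$, we find $nI_0(r_0)\le n\gamma_1\epsilon+2\eta(n+\epsilon)$. Letting $n\to\infty$ gives

$$I_0(r_0)\le\gamma_1\epsilon+2\eta. \tag{17}$$

Next, consider the sum in (16). We have

$$I_k(r_{k+1})-I_k(r_k)=\mu\,\mathbb E[\phi_k(h_1,h_2)-\phi_k(h_1-\epsilon,h_2)], \tag{18}$$

where $\phi_k(s):=\bar v(s_1-t_k,s_2-r_{k+1})-\bar v(s_1-t_k,s_2-r_k)$. This function satisfies $0\le\phi_k(s)\le\gamma_2n_k(s_2)$, with $n_k(s_2):=\lceil s_2-r_{k+1}\rceil-\lceil s_2-r_k\rceil$. The $L^1$ distance between a density and its shift by $\epsilon$ is at most $\epsilon$ times its total variation, and the positive part of their difference accounts for half of this distance. Conditional on $h_{-1}$, the expectation in (18) is therefore at most

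$$\tfrac12\gamma_2\,n_k(h_2)\,\epsilon\,|\Delta|f_1(\cdot|h_{-1}).$$

Since $\sum_{k=0}^{N-1}n_k(h_2)\le r_0-a_2+1$, the sum in (16) is at most $(K-\gamma_1)\epsilon$.

Under the additional condition on $W$, this sum is even non-positive. Indeed, the only useful columns in $\bar v$ are then $(1,0)$, $(0,1)$ and $(1,1)$. Let $c_1,c_2,c_{12}$ be the values of $\bar v$ at these vectors, so that $\max\{c_1,c_2\}\le c_{12}\le c_1+c_2$. With $k_i=\lceil s_i\rceil^+$, we have

$$\bar v(s)=c_1k_1+c_2k_2-(c_1+c_2-c_{12})\min\{k_1,k_2\}.$$

For $k_1\ge k_2$ this follows from subadditivity and the dual feasible solution $(c_1,c_{12}-c_1)$, and the other case is symmetric. Thus $\bar v$ is submodular, $\phi_k$ is non-increasing in $s_1$, and (18) is non-positive.

In both cases, (16) and (17) give $\rho\delta p\le KL/N+(4N+2)\eta$. Choosing $N=\lceil2KL/(\rho\delta p)\rceil$, we obtain

$$\eta\ge\frac{(\rho\delta p)^2}{16KL+12\rho\delta p}.$$

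Finally, $p\le1$ because $\mathbb P\{h_1>t_0\}\le1-\beta$. Hence $\rho\delta p\le K$, and (13) follows by letting $\eta\downarrow\mathscr E$. □

It follows that the order of the upper bound (6) cannot be improved for any fixed non-separated distribution, however smooth its density is.

**Corollary 2** *Consider the model of Theorem 3 with $h=\sigma\tilde h$, where $\tilde h$ is not $\beta$-separated and its density has finite total variations. Then there are constants $C_1,C_2>0$, independent of $\sigma$, such that*

$$C_1/\sigma\le\mathscr E\le C_2/\sigma,\qquad\sigma\ge1.$$

*Proof* Every $\theta_i$ is proportional to $1/\sigma$, so the upper bound follows from (6). For the lower bound, first take $\sigma=1$. By Corollary 1(i) we may relabel the rows so that $\mathbb P\{h_1>a_1,\ h_2\le a_2\}>0$, where $a_1$ is the largest $\beta$-quantile of $h_1$. Choose $t_0>a_1$ and $L$ such that $p>0$. Since $\mathbb P\{h_1\le t_0\}>\beta$, there is an $r_0$ with $F(t_0,r_0)\ge\beta$. For general $\sigma\ge1$, apply Theorem 3 with $\sigma t_0$, $\sigma r_0$ and $\sigma L$. Then $p$ is unchanged and $K$ remains bounded. □

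### 4.2 Simple integer recourse

Let $v(s)=\sum_{i=1}^mq_i\lceil s_i\rceil^+$ with $q>0$, and let $f_{h_i}$ and $F_{h_i}$ denote the marginal density and distribution function of $h_i$. Combining Theorem 1 with the risk-neutral criterion of [5] gives a fully explicit characterization.

**Corollary 3** *For simple integer recourse with $q>0$, the function $\mathscr Q$ is convex if and only if the events $\{h_i>a_i\}$ from Corollary 1 coincide almost surely and, for every $i$, there is a distribution function $G_i$ such that*

$$\Big(1-\rho+\frac{\rho}{1-\beta}\mathbb 1\{t>a_i\}\Big)f_{h_i}(t)=G_i(t+1)-G_i(t)\quad\text{for almost every }t. \tag{19}$$

*Proof* By Theorem 1 and Corollary 1(i), we may assume that the events coincide. The left-hand side of (19) is then the $i$th marginal density $\phi_i$ of $f^A$. The remaining argument is that of [5]. We have $\mathscr Q(z)=\sum_iq_i\int_{z_i}^\infty S_i(t)\,dt$, where $S_i(t):=\sum_{n\ge0}\phi_i(t+n)$. Thus, $\mathscr Q$ is convex if and only if every $S_i$ has a non-increasing version.

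Since $\int_t^{t+1}S_i=\int_t^\infty\phi_i$, such a version decreases from $1$ to $0$. Taking it right-continuous, we obtain (19) with $G_i=1-S_i$. Conversely, (19) gives $S_i=1-G_i$ almost everywhere by telescoping. □

For independent components, Theorem 3 can be expressed in terms of the hazard rate. Define

$$\ell(\beta):=F_{h_1}^{-1}\big(\tfrac{1+\beta}2\big)-F_{h_1}^{-1}(\beta).$$

The average hazard rate of $h_1$ between these two quantiles equals $(\ln2)/\ell(\beta)$.

**Corollary 4** *Consider simple integer recourse with $q>0$ and $m\ge2$, and let $h_1$ and $h_2$ be independent. Then*

$$\mathscr E\ge\frac{(\rho\delta\beta)^2}{64\,q_1(\ell(\beta)+1)}.$$

*In particular, if $\mathscr E\to0$ as $\beta\uparrow1$ for fixed $\rho$, then $h_1$ is heavy-tailed: $\mathbb E[e^{\alpha h_1}]=\infty$ for all $\alpha>0$.*

*Proof* Apply Theorem 3 with $K=q_1$ and $L=\ell(\beta)$, and let $t_0$ decrease to the largest $\beta$-quantile of $h_1$. By independence, the limit of $p$ is at least $\beta/2$, which proves the bound. If $\mathscr E\to0$, then $\ell(\beta)\to\infty$. The quantiles $s_n:=F_{h_1}^{-1}(1-2^{-n})$ then satisfy $s_n/n\to\infty$, and hence $\mathbb E[e^{\alpha h_1}]\ge2^{-n}e^{\alpha s_n}\to\infty$. □

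Theorem 4 of [11] shows that the one-dimensional approximation error vanishes as $\beta\uparrow1$ if the density has a positive, non-increasing right tail and the hazard rate tends to zero. Corollary 4 shows that with two independent components heavy tails are necessary for a vanishing error, whichever convex approximation is used. Our last example isolates the role of dependence.

*Example 2* Let $m=2$, $q=(1,1)$, $\rho=1$, $\beta=1/2$, and $N\in\mathbb N$. If $h$ is uniform on $[0,N]^2\cup[N,2N]^2$, then $\mathscr Q$ is convex by Corollary 3. Now let $h$ be uniform on $[0,2N]^2$. The marginal distributions are unchanged, and so is the expected recourse function, which is convex. However,

$$\frac1{64(N+1)}\le\mathscr E\le\frac1{4N}.$$

The lower bound is (13) with $K=1$, $t_0=L=N$, $r_0=2N$ and $p=1/2$. The upper bound follows from Theorem 2 of [11], which for $\rho=1$ implies $\mathscr E\le\frac1{16(1-\beta)}\sum_iq_i\theta_i$, with $\theta_i=1/N$ here. △

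## 5 Summary and conclusions

We characterized convexity of the mean-CVaR recourse function in the tender variables, for models that satisfy Assumption 1 and in which only integer recourse variables carry costs. Convexity occurs only if the tail event does not depend on the decision, so that risk aversion amounts to a fixed reweighting of the scenarios. For pure integer recourse with positive costs and at least two constraints, no choice of independent marginal densities yields a convex function. This contrasts with both the risk-neutral and the one-dimensional case.

For the same pure integer models we bounded the error of all convex approximations from below. For non-separated distributions with finite total variations, the approximations of [11] can be improved by at most a constant factor as the scale of the distribution grows.

Two questions remain open. Example 1 shows that costly continuous variables and other coherent risk measures allow convexity without a common tail event, and we have no characterization for those cases. It would also be of interest to know whether Theorem 1 holds for distributions without a density.

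## Appendix: Postponed proofs

*Proof of Lemma 1* Adding feasible solutions shows that $v$ is subadditive. Since $v(0)\le0$ and $v(0)\le2v(0)$, we have $v(0)=0$. The values of $v$ lie in $\{qy\mid y\in\mathbb Z^{n_2}_+\}$, which has finitely many points in every bounded interval by Assumption 1(b).

Let $C:=W'\mathbb R_+^{n_3}$. Countably many translates of $C$ cover $\mathbb R^m$, so $C$ has a non-empty interior. Moreover, $C\ne\mathbb R^m$, since otherwise $v$ would be constant and hence zero. Thus, $C=\{s\mid Ds\le0\}$ for an irredundant integer matrix $D$ with at least one row. Let $\iota$ be a sufficiently large integer vector on a rational ray in the interior of $-C$.

Define $V(k):=\inf\{qy\mid DWy\ge k,\ y\in\mathbb Z_+^{n_2}\}$. Since $DW$ is integer, $v(s)=V(\lceil Ds\rceil)$. The function $V$ is non-decreasing. It is finite because every $k$ lies between $-nD\iota$ and $nD\iota$ for large $n$. It is also subadditive, so $0\le V(k+e_l)-V(k)\le V(e_l)$. Lower semicontinuity of $v$ follows from that of the round-up function. This proves (i) and (ii).

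The recession cone of the LP-relaxation is generated by integer vectors, and none of them has negative cost because $v(0)=0$. Hence, $v_{LP}$ is finite. For integer $u$ the LP-relaxation has a rational optimal vertex, and scaling this vertex proves (iii).

If $v_{LP}(\iota)\le0$, then (iii) and monotonicity give $v\le0$ everywhere. Since $v(s)+v(-s)\ge0$, this would imply $v\equiv0$. Thus $v_{LP}(\iota)>0$, and an optimal dual solution $\lambda$ for the right-hand side $\iota$ satisfies (iv). □

*Proof of Lemma 3* We pass from $\lceil D(h-w)\rceil$ to $\lceil D(h-w-tu)\rceil$ one coordinate at a time. Let $\chi_l^t(h-w)$ denote the change in $\Psi$ in step $l$, so that

$$\psi(h-w-tu)-\psi(h-w)=\sum_{l=1}^M\chi^t_l(h-w).$$

If $d_lu=0$, then $\chi_l^t=0$. Otherwise, put $\alpha:=td_lu$ and let $0<|\alpha|<1$. Then $\chi_l^t$ is bounded uniformly in $t$. It vanishes almost everywhere outside the set of points $s+r\alpha b_l$ with $s\in Y_l$ and $0<r<1$. Since $w$ is $l$-regular,

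$$\mathbb E[\chi^t_l(h-w)]=|\alpha|\int_0^1\int_{Y_l}\chi_l^t(s+r\alpha b_l)f(w+s)\,\nu_l(ds)\,dr+o(t).$$

No two rows of $D$ are parallel, so $\nu_l$-almost every $s$ satisfies $d_js\notin\mathbb Z$ for all $j\ne l$. For such $s$, all $r\in(0,1)$, and sufficiently small $|t|$, the rounded coordinates $j\ne l$ equal $\lceil d_js\rceil$ in every step. Hence

$$\chi_l^t(s+r\alpha b_l)=-\operatorname{sgn}(\alpha)\,\Psi_l(\lceil Ds\rceil).$$

Dominated convergence gives $\mathbb E[\chi_l^t(h-w)]=-\alpha J_l(w)+o(t)$. Since $\Psi$ is non-decreasing, $\chi_l^t$ does not change sign, so $\mathbb E|\chi_l^t(h-w)|=|\alpha|J_l(w)+o(t)$. Summing over $l$ proves (9) and (10). □

*Proof of Theorem 2* Suppose that the value-at-risk equals $\zeta$ at $z^1\in U$ and exceeds $\zeta$ at $z^2\in U$. By Lemma 1(ii), $\zeta$ is a value of $v$. In the notation of Sect. 3.2, we have $\tau(z^1)\le0<\tau(z^2)$, so $\Pi(w)=w$ for some $w\in U$. By Proposition 1 and positivity of $f$, there is a ball $B$ around $w$ such that $A_{\Pi(z)}$ and $A_w$ agree up to a Lebesgue null set for all $z\in B$.

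The set $S:=\{s\mid v(s)\le\zeta\}$ is closed and is a union of translates of the cone $\{s\mid Ds\le0\}$. It is therefore the closure of its interior, and we obtain the exact equality $S+\Pi(z)=S+w$ for $z\in B$.

Consider the closed group $\{u\mid S+u=S\}$. Its connected component containing the origin is a linear subspace $\Gamma$, and $\Gamma$ contains the connected set $\Pi(B)-w$. Thus, $B-w\subseteq\Gamma+\mathbb R\iota$ and $\dim\Gamma\ge m-1$. By Lemma 1(iv), $\lambda s$ is bounded above on $S$, so $\Gamma=\{u\mid\lambda u=0\}$. Since also $S-t\iota\subseteq S$ for $t\ge0$, the set $S$ is a half-space. Its boundary lies in $\bigcup_lY_l$, a countable union of hyperplanes. Hence, $\Gamma=\{u\mid d_lu=0\}$ for some $l$.

By irredundancy of $D$, there is an integer vector $u\in\Gamma$ with $d_ju>0$ for all $j\ne l$. For $s^0\in S$ and all $n\in\mathbb N$, we have

$$nv_{LP}(u)\le v(nu)\le v(s^0+nu)+v(-s^0)\le\zeta+v(-s^0),$$

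so $v_{LP}(u)\le0$. Every $s\in\Gamma$ satisfies $s\preceq nu$ for large $n$. Hence, $v\le0$ on $\Gamma$ by Lemma 1(iii). By subadditivity, $v$ is then invariant under translations in $\Gamma$. Thus $v$ is one-dimensional, a contradiction. □

*Proof of Proposition 2* The matrix $D$ does not depend on $q$. Since $q$ has finite support, every bounded interval contains only finitely many possible values of $v$. Suppose that the value-at-risk is not constant on $U$. Then there are consecutive possible values $\zeta<\zeta'$ such that the continuous function $g(x):=\mathbb P\{v(h-Tx)>\zeta\}$ is non-constant and equals $1-\beta$ at some point $x\in U$.

Integrating $\nabla f$ along $b_l$ shows that every $w$ is $l$-regular, with

$$\|f(w+\cdot)\|_{L^1(\nu_l)}\le1+|b_l|\int|\nabla f|.$$

Hence, (9) holds for all $w$ and $u$, and the derivative it provides is bounded by a constant times $|u|$. By dominated convergence, $g$ and the analogues of $H_\zeta$ and $H_{\zeta'}$ are differentiable along $\bar x$. Identity (5) remains valid. The first case in Step 2 of the proof of Proposition 1, with $\bar x$ in place of $\iota$, now gives

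$$\mathbb E_{q,T}\Big[\sum_l(d_lT\bar x)\,J_l^q(Tx)\Big]\le0,$$

where $J_l^q$ corresponds to $\Psi=\mathbb 1\{V>\zeta\}$ for the cost vector $q$. Thus, for every value of $q$ there is a point at which all $J_l^q$ vanish. Since $f>0$, the functions $\Psi_l(\lceil Ds\rceil)$ then vanish $\nu_l$-almost everywhere, so all $J^q_l$ vanish identically. By (9), $g$ is constant, a contradiction. □
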